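# Instrumental variables system identification with the minimax exponent at any sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instruments synthesized from a noisy record reduce the bias of nonlinear system identification, but their guarantees leave a remainder that vanishes only with the sampling period. We determine what is achievable when the sampling times are Poisson and their mean spacing is fixed. The plant has a bounded state, a polynomial drift of degree $D$, and an arbitrary martingale disturbance. The sensor noise has mean zero and an unknown law, which may vary with time and state provided that its first $k$ moments stay constant. We prove that the minimax $L^q$ error from $n$ samples is
$$n^{-1/(N+1)+o(1)},\qquad N=\lceil (D-1)/k\rceil .$$
The rate $n^{-1/2}$ is attainable for all such plants if and only if $D\le k+1$. In that case it is attained by exactly unbiased moment conditions and a globally convergent iteration. In particular, quadratic plants such as the Lorenz system admit the parametric rate with no model of either noise, however slowly they are sampled.

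## 1 Introduction

Many dynamics models are fitted by regression on a library of nonlinear features (Brunton et al., 2016; Messenger and Bortz, 2021). Noise in the measured state enters the features and biases the fit. Instrumental variables (IV) are attractive because they can remove this bias without a model of the noise.

Kuang and Lin (2025) obtain instruments by splitting one record into its even and odd samples. For an undisturbed continuous-time trajectory with $p$ bounded derivatives, sampled $n$ times at period $h$, their bound on every moment of the error is of order
$$h^{(p-1)/(2p+1)}+\big(nh^{2p/(2p+1)}\big)^{-1/2}.$$
A longer record does not shrink the first term. Ruzayqat et al. (2026) allow a Brownian disturbance by drawing instruments from an earlier time window. They assume i.i.d. Gaussian sensor noise, and their consistency theorem also takes $h\to0$. Moment conditions that are exact at a fixed sampling rate are known for Markov processes observed at random times (Duffie and Glynn, 2004), but these require noise-free measurements.

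This leaves a basic question about the IV approach. If neither the disturbance nor the sensor is modeled, can the bias be removed completely, and at what cost in variance? We answer it for polynomial libraries and Poisson sampling. The answer depends on a single integer, which compares the degree of the library with the number of noise moments that stay constant.

### Contributions

We construct moment conditions that have mean exactly zero at every sampling rate when $D\le k+1$. They yield a finite-sample $n^{-1/2}$ bound in every $L^q$. A multiscale version handles all higher degrees (Theorem 6). We prove that no estimator has a better exponent (Theorem 7). We also show that on a regular grid, consistency at fixed $h$ is impossible in this class (Proposition 4).

### Outline

§3 gives the model. §4 defines the estimator, explains its parts, and states the results. §5 specializes them to familiar systems. The longer proofs are in the appendices.

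## 2 Notation and conventions

We use $|\cdot|$ for the Euclidean or Frobenius norm and set $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The symbol $\mathbb E^y$ denotes expectation given the whole path $y$. Superscripts $\alpha,\beta,\gamma$ are multi-indices.

Constants $C,c>0$ and those in $O(\cdot)$ may depend on $q$ and on the fixed quantities $\phi,D,k,R,K,\sigma,h_0$ of §3. Any other dependence is shown by a subscript.

## 3 Problem statement

The state $y_t\in\mathbb R^d$ and the measurements satisfy
$$y_t=y_0+\int_0^t\theta_0^\top\phi(s,y_s)\,ds+M_t,\qquad z_i=y_{t_i}+\epsilon_i .\tag{1}$$
We observe the pairs $(t_i,z_i)$ with $t_i\le T$, where $T\ge1$. The case $M=0$ is the output error model.

**Assumption 1.** The known library $\phi(t,\cdot)$ is a vector of polynomials of degree at most $D$, where $D\ge2$. Its coefficients are bounded and Lipschitz in $t\in[0,\infty)$.

**Assumption 2.** The path $y$ is càdlàg, $|y_t|\le R$, and $|\theta_0|\le R$. The process $M$ is a martingale in the filtration $(\mathcal F_t)$ of $y$.

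**Assumption 3.** The times $t_i$ form a Poisson process of rate $1/h$, independent of $y$. Here $h\le h_0$, and $h_0$ is any fixed number. Given $y$ and the times, the $\epsilon_i$ are independent with laws $\mu_{t_i}$. The unknown law $\mu_t$ may depend on $t$ and on the path $y$. It has mean zero and subgaussian norm at most $K$.

**Assumption 4.** For a given $k\ge1$, the moments of $\mu_t$ of order at most $k$ depend on neither $t$ nor $y$. Their values are unknown.

For $k=1$, Assumption 4 adds nothing, which matches the noise assumption of Kuang and Lin. Constant covariance gives $k=2$. For i.i.d. noise, any $k$ may be used.

Let $n=T/h$ be the expected number of samples. We make no stationarity or mixing assumption. Instead we measure the error on the event that the noise-free features are persistently exciting:
$$\mathcal E=\{\Gamma\succeq\sigma^2\,\mathrm{Id}\},\qquad \Gamma=\frac1T\int_0^T\phi(t,y_t)\phi(t,y_t)^\top dt .$$

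**Problem 1.** For fixed $h$, find the rate of decay of
$$\mathcal R_q(n)=\inf_{\hat\theta}\ \sup\ \big\|(\hat\theta-\theta_0)\mathbf 1_{\mathcal E}\big\|_q ,$$
where the supremum is over all parameters, disturbances and noise laws allowed by Assumptions 1–4.

## 4 Design of the estimator

Set $N=\lceil(D-1)/k\rceil$. We estimate $\theta_0$ together with the noise cumulants $\kappa^0=(\kappa^0_\gamma)_{2\le|\gamma|\le k}$. These lie in a known box determined by $K$. Most objects below depend on a candidate pair $(\theta,\kappa)$, which we suppress. When $k=1$ there is no $\kappa$.

**Definition 1 (Corrected monomials).** Let $u(x)=(x^\alpha)_{|\alpha|\le k}$. On polynomials, define $\mathcal D_\kappa=\exp(-\sum_\gamma\kappa_\gamma\partial^\gamma/\gamma!)$. Set
$$U_i=(\mathcal D_\kappa u)(z_i),\qquad u_t=(\mathcal D_{\kappa-\kappa^0}u)(y_t).$$

Averaging over the noise acts as $\mathcal D_{-\kappa^0}$ on polynomials of degree at most $k$. Hence $U_i$ has mean $u_{t_i}$, given $y$ and the times.

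Since $D-1\le Nk$, every nonconstant monomial in the library is a coordinate of $x$ times $N$ entries of $u(x)$. We can therefore fix a factorization
$$\theta^\top\phi(t,x)=a(t)+B(t)[u(x),\dots,u(x)]\,x .\tag{2}$$
Here $B(t)$ is a symmetric $N$-linear map into $d\times d$ matrices. Both $a$ and $B$ are linear in $\theta$, and bounded and Lipschitz in $t$. Define the *integrating factor* $\Pi$ by
$$A(s)=B(s)[u_s,\dots,u_s],\qquad \partial_s\Pi(t,s)=-\Pi(t,s)A(s),\qquad \Pi(t,t)=\mathrm{Id}.$$
When $N=1$ we estimate it by
$$\hat\Pi(t,s)=\prod_{t<t_i<s}\big(\mathrm{Id}-hB(t_i)[U_i]\big),\tag{3}$$
with time increasing from left to right. Definition 3 below covers $N\ge2$.

**Definition 2 (Instruments and moments).** Divide the record into windows $I_j=(j\tau,(j+1)\tau]$ for $0\le j\le m$, where $(m+1)\tau=T$ and $\tau\le1/2$. On $I_j$, let $\psi(t)=6\tau^{-3}(t-j\tau)((j+1)\tau-t)$, which integrates to one. For $t$ in the closure of $I_j$, set
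$$\hat w_j(t)=-h\sum_{t_i\in I_j,\ t_i>t}\hat\Pi(t,t_i)\big(\dot\psi(t_i)z_i+\psi(t_i)a(t_i)\big).$$

Cut $I_{j-1}$ into $D$ equal parts, and let $\bar z^{(r)}$ be $Dh/\tau$ times the sum of the $z_i$ in part $r$. The instrument $Z_j$ is $\phi(j\tau,x)$ with each monomial $x_{l_1}\cdots x_{l_r}$ replaced by $\bar z^{(1)}_{l_1}\cdots\bar z^{(r)}_{l_r}$.

For each $\beta$ with $2\le|\beta|\le k$, choose $\alpha$ and $l$ with $x^\beta=x^\alpha x_l$. The moments are
$$\hat G=\frac1m\sum_{j=1}^m Z_j\hat w_j(j\tau)^\top,\qquad 
\hat H_\beta=\frac hm\sum_{j=1}^m\sum_{t_i\in I_j}\Big(U_i^\alpha\,\hat w_j(t_i)_l-\psi(t_i)U_i^\beta\Big).$$

Let $\Phi=\sup_{t,\,|x|\le R}|\phi(t,x)|$. Starting from zero, repeat the simultaneous update
$$\theta\leftarrow\operatorname{proj}\big(\theta+\Phi^{-2}\hat G\big),\qquad \kappa\leftarrow\operatorname{proj}\big(\kappa-\hat H\big).\tag{4}$$
The projections are onto the ball $|\theta|\le R$ and onto the box for $\kappa^0$. The estimator $\hat\theta$ is the iterate after $\lceil C_0\log(2+n)\rceil$ steps, for a sufficiently large constant $C_0$. Theorems 6 and 7 together give the following solution of Problem 1.

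**Corollary 1.** *Fix $h>0$ and $q\ge1$. For every library satisfying Assumption 1,*
$$\mathcal R_q(n)\le n^{-1/(N+1)+o(1)},$$
*and $\mathcal R_q(n)\le C_hn^{-1/2}$ if $D\le k+1$. For $d=1$ and $\phi=(1,y,\dots,y^D)$, with $R,K$ large enough and $\sigma$ small enough,*
$$\mathcal R_q(n)=n^{-1/(N+1)+o(1)},$$
*and $\mathcal R_q(n)\asymp n^{-1/2}$ if and only if $D\le k+1$.*

The exponents $1/(N+1)$ for low degrees are as follows.

| Sensor noise | $D=2$ | $D=3$ | $D=4$ | $D=5$ |
|---|---|---|---|---|
| Mean zero only ($k=1$) | 1/2 | 1/3 | 1/4 | 1/5 |
| Constant covariance ($k=2$) | 1/2 | 1/2 | 1/3 | 1/3 |
| Three constant moments ($k=3$) | 1/2 | 1/2 | 1/2 | 1/3 |

We now explain each ingredient.

**Why $\Pi$?** An ordinary weak form needs unbiased estimates of polynomials of degree $D$. Multiplying the test function by $\Pi$ lowers this degree to $D-1$, because integration by parts supplies the last factor of $y$. Let $b_j=(j+1)\tau$ and
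$$w_j(t)=-\int_t^{b_j}\Pi(t,s)\big(\dot\psi(s)y_s+\psi(s)a(s)\big)ds .$$

**Lemma 2.** *With $\mathsf r(s)=\theta_0^\top\phi(s,y_s)-a(s)-A(s)y_s$,*
$$w_j(t)=\psi(t)y_t+\int_t^{b_j}\psi(s)\Pi(t,s)\mathsf r(s)\,ds+\int_{(t,b_j]}\psi(s)\Pi(t,s)\,dM_s .\tag{5}$$

*Proof.* The process $s\mapsto\psi(s)\Pi(t,s)$ is adapted and Lipschitz. Therefore
$$d(\psi\Pi y)=\dot\psi\Pi y\,ds+\psi\Pi\,(dy-Ay\,ds).$$
Substitute $dy-Ay\,ds=(a+\mathsf r)\,ds+dM$, integrate, and use $\psi(b_j)=0$. ∎

Let $\zeta_j=\mathbb E^yZ_j$. It is obtained from $Z_j$ by replacing each $\bar z^{(r)}$ with the corresponding time average of $y$, so it is bounded and $\mathcal F_{j\tau}$-measurable. Define
$$G=\frac1m\sum_{j=1}^m\zeta_jw_j(j\tau)^\top,\qquad H_\beta=\frac1m\sum_{j=1}^m\int_{I_j}\big(u_t^\alpha w_j(t)_l-\psi(t)u_t^\beta\big)dt .$$

**Lemma 3 (Exactness).** *If $N=1$, then $\mathbb E^y\hat G=G$ and $\mathbb E^y\hat H=H$. At $(\theta_0,\kappa^0)$, both $\hat G$ and $\hat H$ have mean zero, for every $h$ and $\tau$.*

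*Proof.* Expand (3) as a sum over increasing tuples of samples. By Fact 1 in Appendix A, its mean is the series
$$\Pi(t,s)=\sum_{r\ge0}(-1)^r\int_{t<v_1<\dots<v_r<s}A(v_1)\cdots A(v_r)\,dv .\tag{6}$$
No sample appears twice in any term of $\hat G$ or $\hat H$, so the same fact gives the first claim. The interchange of sum and expectation is valid because terms of order $r$ have absolute mean $O_\tau(C^r/r!)$.

At $(\theta_0,\kappa^0)$ we have $\mathsf r=0$ and $u_t^\alpha(y_t)_l=u_t^\beta$. Only the last term of (5) remains, and it has mean zero given $\mathcal F_t$. ∎

**Why $\kappa$?** At the true parameters, (5) shows that $\hat w_j(t_i)$ acts as a second measurement of $\psi(t_i)y_{t_i}$, built from other samples. Comparing it with $z_i$ identifies the noise cumulants one order at a time. Hausman et al. (1991) use a physically repeated measurement in this way for polynomial regression. Here the dynamics provide the repetition.

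**Why random times?** Poisson sampling avoids aliasing (Shapiro and Silverman, 1960), and it makes the sums above unbiased for integrals. No other estimator could achieve consistency on a grid.

**Proposition 4.** *Let $d=1$, $\phi=(y,y^2)$, $R=2$ and $\sigma=1/2$. If the samples are taken at $t_i=ih$, even without sensor noise, then $\liminf_{n\to\infty}\mathcal R_1(n)\ge h/20$ for every sufficiently small $h$.*

The proof is in Appendix E.

**Why $N$?** Estimating $A(t)$ takes $N$ nearly simultaneous samples. Informally, the record contains about $ns^{N-1}$ clusters of width $s$, and treating a cluster as simultaneous costs a bias of order $s$. These effects balance at $s=n^{-1/(N+1)}$. Using that width in every factor of (6) would multiply the variances, so we share the resolution among the factors, as in a sparse grid (Smolyak, 1963).

**Definition 3 (Integrating factor for $N\ge2$).** Fix an integer $p\ge2$. Give each sample one of $pN+1$ colors, independently and uniformly, and put $h'=(pN+1)h$. Use one color for the sums in Definition 2, with $h'$ in place of $h$. Divide the other colors into $p$ groups of $N$.

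At level $\ell\ge0$, divide each window into bins of length $\tau_\ell=2^{-\ell}\tau$. For group $g$, let
$$\hat A_{g,\ell}(t)=B(t)[\bar U_1,\dots,\bar U_N].$$
Here $\bar U_e$ is $h'/\tau_\ell$ times the sum of the $U_i$ that have the $e$-th color of the group and lie in the bin containing $t$. Put $\hat\Delta_{g,\ell}=\hat A_{g,\ell}-\hat A_{g,\ell-1}$, with $\hat A_{g,-1}=0$. Define
$$\hat\Pi(t,s)=\mathrm{Id}+\sum_{r=1}^p(-1)^r\sum_{\tau_{\ell_1}\cdots\tau_{\ell_r}\ge\tau^p}\ \int_{t<v_1<\dots<v_r<s}\hat\Delta_{1,\ell_1}(v_1)\cdots\hat\Delta_{r,\ell_r}(v_r)\,dv .$$

**Proposition 5.** *For $q\ge2$ and $t\le s$ in one closed window,*
$$\big(\mathbb E^y|\hat\Pi(t,s)|^q\big)^{1/q}\le C_{p,h}\,\tau^{-1-p(N-1)(1-1/q)},\qquad \big\|\mathbb E^y\hat\Pi(t,s)-\Pi(t,s)\big\|_q\le C_p\,\tau^{p-1}.$$
*Both bounds are uniform over any fixed bounded set of complex $(\theta,\kappa)$.*

The proof is in Appendix B. We can now state the two main results.

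**Theorem 6 (Upper bound).** *Under Assumptions 1–4, there are $\tau_0,C_0>0$ such that the following hold for all $q\ge1$.*

*(a) If $D\le k+1$ and $\tau\in[\tau_0/2,\tau_0]$, then*
$$\|(\hat\theta-\theta_0)\mathbf 1_{\mathcal E}\|_q\le C/\sqrt{nh}.$$
*If also $M=0$, the bound improves to $C/\sqrt n$. The constants are uniform in $h\le h_0$ and $T\ge1$.*

*(b) If $D>k+1$, fix $\varepsilon\in(0,1)$ and $p\ge(D+3)/\varepsilon$. Take $\tau$ within a factor of two of $\min\{\tau_0/2,\ n^{-1/(p(N+1))}\}$. Then*
$$\|(\hat\theta-\theta_0)\mathbf 1_{\mathcal E}\|_q\le C_{p,h}\,n^{-1/(N+1)+\varepsilon}.$$

**Theorem 7 (Lower bound).** *Let $d=1$ and $\phi=(1,y,\dots,y^D)$. There are $R,K,\sigma$, depending only on $D$ and $k$, such that for every $h>0$ and all sufficiently large $n$,*
$$\mathcal R_1(n)\ge c_h\,n^{-1/(N+1)} .$$
*This holds even if the first $k$ noise moments are known.*

The proofs are in Appendices C and D.

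## 5 Examples

### 5.1 Forced Lorenz system

Kuang and Lin use the library $(\sin2\pi ft,\ x_1,\ x_2,\ x_3,\ x_1x_2,\ x_1x_3)$. Write $\theta_1,\dots,\theta_6\in\mathbb R^3$ for its coefficient vectors. With $k=1$, the factorization (2) is
$$a(t)=\theta_1\sin2\pi ft,\qquad B[u(x)]=\big(\theta_2\ \big|\ \theta_3+x_1\theta_5\ \big|\ \theta_4+x_1\theta_6\big).$$
To compute $\hat w_j(j\tau)$, start from $w=0$ and pass backward through the samples in the window:
$$w\leftarrow w-h\big(B[u(z_i)]\,w+\dot\psi(t_i)z_i+\psi(t_i)a(t_i)\big).$$
Each step of (4) is thus one pass through the data.

Theorem 6(a) applies along any bounded, persistently exciting trajectory, chaotic or not. The noise law may depend on the state, so the theorem also covers mean-one multiplicative noise and unbiased one-bit quantization. It even covers a sensor that reports one uniformly chosen coordinate per sample: multiply that coordinate by $d$ and set the others to zero.

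### 5.2 Van der Pol oscillator

Suppose that position and velocity are both measured. The library is cubic, so a constant but unknown noise covariance suffices for the parametric rate. If the covariance may vary, Theorem 6(b) still gives $n^{-1/3+\varepsilon}$.

## 6 Novelty

Several ingredients are classical:

- Weak forms go back to Shinbrot (1957), and iterated IV to Young and Jakeman (1980). Instruments from the preceding window are used by Ruzayqat et al. (2026).
- The product (3) is a matrix form of the Poisson estimator of an exponential (Wagner, 1987; Beskos et al., 2006).
- Driving a linear copy of a quadratic system with a measured signal appears in chaos synchronization (Pecora and Carroll, 1990).
- The lower bound uses moment matching (Lepski et al., 1999) and the equivalence of hidden Markov models under a change of basis (Ito et al., 1992).

To our knowledge, the exponent $1/(N+1)$ and the threshold $D\le k+1$ are new. So are the three constructions behind them: the sampled integrating factor as a source of exact moment conditions, its multiscale version, and a pair of plants that only clusters of $N$ samples can distinguish.

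## 7 Significance

With random sampling, a longer record is enough to drive the error to zero for every bounded, persistently excited polynomial plant. No model of the disturbance or the sensor is needed. The results also say how much of the sensor's behavior must stay constant to preserve the parametric rate: its first $D-1$ moments, whose values need not be known.

The scope differs from that of Kuang and Lin, who treat regular grids, Lipschitz features and more general operators. For $N\ge2$ our bounds differ by a factor $n^{o(1)}$. The lower bound uses disturbances with two jumps in quick succession, so better exponents may hold when $M=0$ or when the volatility is bounded. We have not optimized the constants or run numerical experiments.

## Appendix A. Preliminaries

Given $y$, the pairs $(t_i,z_i)$ form a Poisson process. Disjoint windows and distinct colors are therefore conditionally independent. Write $\bar g(t)=\int g(t,y_t+\epsilon)\,\mu_t(d\epsilon)$.

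**Fact 1** (Multivariate Mecke equation; Last and Penrose, 2018, Ch. 4). For integrable $g_1,\dots,g_r$,
$$\mathbb E^y\,h^r\sum_{t_{i_1}<\dots<t_{i_r}}g_1(t_{i_1},z_{i_1})\cdots g_r(t_{i_r},z_{i_r})=\int_{v_1<\dots<v_r}\bar g_1(v_1)\cdots\bar g_r(v_r)\,dv .$$

**Fact 2** (Kunita's inequality; Applebaum, 2009, Thm. 4.4.23). Let $q\ge2$ and $h\le h_0$, and let $I$ be an interval of length at most one. Given $y$, let the random function $g(t,z)$ be predictable in reversed time, so that it uses only samples strictly after $t$. Then
$$\mathbb E^y\Big|h\sum_{t_i\in I}g(t_i,z_i)-\int_I\bar g\Big|^q\le Ch^{q/2}\int_I\mathbb E^y\,\overline{|g|^q}.$$

**Fact 3** (Rosenthal, 1970). Let $q\ge2$ and let the $X_i$ be independent. If they are centered, then
$$\mathbb E\Big|\sum X_i\Big|^q\le C\Big(\sum\mathbb E|X_i|^2\Big)^{q/2}+C\sum\mathbb E|X_i|^q .$$
If they are nonnegative, the same bound holds with first term $C(\sum\mathbb EX_i)^q$.

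**Fact 4** (L. C. Young, 1936). Let $[X]_\rho$ be the supremum over partitions of $(\sum|X(v_{i+1})-X(v_i)|^\rho)^{1/\rho}$. If $1\le\rho<2$, the paths $X,Y$ are continuous, and $Y$ starts at zero, then $[\int Y\,dX]_\rho\le C_\rho[Y]_\rho[X]_\rho$.

Let $o_I$ be the diameter of the set of values of $y$ on the closure of $I$. Set $\omega=m^{-1}\sum_{j=0}^mo_{I_j}$. We will use that $m\ge T$ and $1/m\le2\tau$.

**Lemma 8 (Oscillations).**

*(i) For every deterministic partition of a window into intervals $I$, we have $\|\sum_Io_I^2\|_q\le C$.*

*(ii) Given $\omega_0>0$, for all sufficiently small $\tau$ we have $\mathbb P(\omega>\omega_0)\le e^{-c_{\omega_0}m}$. If $M=0$, this probability is zero.*

*Proof.* Let $I=(s,t]$ have length at most one. Increments of $y$ and $M$ within $I$ are bounded and differ by $O(t-s)$. Doob's inequality and orthogonality of martingale increments give
$$\mathbb E[o_I^2\mid\mathcal F_s]\le16\,\mathbb E\big[|M_t-M_s|^2\mid\mathcal F_s\big]+C(t-s)\le16\,\mathbb E\big[|y_t|^2-|y_s|^2\mid\mathcal F_s\big]+C(t-s).\tag{7}$$

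For (i), list the $o_I^2$ in time order as $X_1,X_2,\dots$. They are bounded and (7) telescopes. Hence $\sum_{i'\ge i}X_{i'}$ has conditional mean at most $C$ at the end of the $i$-th interval. For integer $q$, use
$$\Big(\sum X_i\Big)^q\le q!\sum_{i_1\le\dots\le i_q}X_{i_1}\cdots X_{i_q}$$
and condition successively, starting from the last index.

For (ii), the variables $o_{I_j}^2-16(|y_{(j+1)\tau}|^2-|y_{j\tau}|^2)-C\tau$ are bounded supermartingale differences by (7). If $S$ is their sum, then
$$\omega^2\le\frac2m\sum_j o_{I_j}^2\le C\tau+\frac{2S}m .$$
Azuma's inequality gives the claim. If $M=0$, then $\omega\le C\tau$. ∎

## Appendix B. Proof of Proposition 5

**Moments.** Let $S$ be the sum of the $|U_i|$ of one color in one bin at level $\ell$. It is compound Poisson, so $\mathbb E^yS^{q'}\le C_{p,h}\tau_\ell$ for $q'\in\{1,q\}$.

The integral $X$ of $|\hat A_{g,\ell}|$ over the bin is at most $C_{p,h}\tau_\ell^{1-N}$ times a product of $N$ independent such sums. Thus
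$$\mathbb E^yX^{q'}\le C_{p,h}\,\tau_\ell^{\,1-(N-1)(q'-1)} .$$
A window has at most $1/\tau_\ell$ bins. Fact 3, applied at levels $\ell$ and $\ell-1$, gives
$$\Big(\mathbb E^y\Big(\int_{I_j}|\hat\Delta_{g,\ell}|\Big)^q\Big)^{1/q}\le C_{p,h}\,\tau_\ell^{-(N-1)(1-1/q)} .$$
The groups are independent. Each retained term of $\hat\Pi$ therefore has conditional $L^q$ norm at most $C_{p,h}\tau^{-p(N-1)(1-1/q)}$. There are at most $C_p\log^p(1/\tau)\le C_p/\tau$ terms, which proves the first bound.

**Bias.** The conditional mean of $\hat A_{g,\ell}(t)$ is $A_\ell(t)=B(t)[\bar u,\dots,\bar u]$, where $\bar u$ is the average of $u_v$ over the bin containing $t$. Let $\Delta_\ell=A_\ell-A_{\ell-1}$, with $A_{-1}=0$, and let $X_\ell$ be a primitive of $\Delta_\ell$. Put $\eta=1/(2p)$ and $1/\rho=1/2+\eta$. We claim that
$$[X_\ell]_\rho\le C\tau_\ell^{1-\eta}V_\ell,\qquad V_\ell=1+\sum_Io_I^2,\tag{8}$$
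where $I$ ranges over the bins of level $\ell-1$ in the window, and $V_0=1$.

The case $\ell=0$ is immediate. For $\ell\ge1$, the averages of $u$ on the two halves of $I$ are $\bar u\pm v$, with $|v|\le Co_I$. On these halves,
$$\Delta_\ell(t)=\pm NB(t)[v,\bar u,\dots,\bar u]+O(o_I^2).$$
In particular $|\Delta_\ell|\le Co_I$. The linear terms nearly cancel because $B$ is Lipschitz in time, so
$$\Big|\int_I\Delta_\ell\Big|\le C\tau_\ell(o_I^2+\tau_\ell).$$

The linear interpolant of $X_\ell$ at the endpoints of the bins $I$ therefore has total variation at most $C\tau_\ell V_\ell$. The remainder vanishes at those endpoints and has variation at most $C\tau_\ell o_I$ on $I$. Each of its increments splits into at most two increments within single bins. By Hölder's inequality, its $\rho$-variation is at most
$$C\tau_\ell\Big(\sum_Io_I^\rho\Big)^{1/\rho}\le C\tau_\ell^{1-\eta}V_\ell^{1/2}.$$
This proves (8).

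Repeated use of Fact 4 bounds the ordered integral of $\Delta_{\ell_1}\cdots\Delta_{\ell_r}$, for $r\le p$, by $C_p\prod_i\tau_{\ell_i}^{1-\eta}V_{\ell_i}$. Since $A_\ell\to A$ in $L^1(I_j)$, summing over all levels recovers the term of order $r$ in (6). By independence of the groups, $\mathbb E^y\hat\Pi$ is this expansion restricted to the retained indices.

The omitted terms of order $r\le p$ have $\prod_i\tau_{\ell_i}<\tau^p$. Their sum is at most
$$C_p\,\tau^{p(1-2\eta)}\Big(\sum_{\ell\ge0}2^{-\ell\eta}V_\ell\Big)^r .$$
By Lemma 8(i), this has $L^q$ norm at most $C_p\tau^{p-1}$. The terms of (6) with $r>p$ total $O(\tau^{p+1})$. ∎

## Appendix C. Proof of Theorem 6

It suffices to treat $q\ge2$. Define $G^0$ and $H^0$ like $G$ and $H$, but with the $dM$ term of (5) omitted. Let
$$\xi=\sup_{\theta,\kappa}\big(|\hat G-G^0|+|\hat H-H^0|\big),$$
where the supremum is over the constraint set of (4). We first reduce the theorem to a bound on $\xi$.

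### C.1 Contraction

**Lemma 9.** *There are $\tau_0,\omega_0,C_0>0$ such that, for $\tau\le\tau_0$, on the event $\mathcal E\cap\{\omega\le\omega_0\}$,*
$$|\hat\theta-\theta_0|\le C\xi+C/(2+n).$$

*Proof.* Write $\delta=\kappa-\kappa^0$. Put $E_i=\max_{|\beta|=i}|\delta_\beta|$ for $2\le i\le k$, and $E_{k+1}=|\theta-\theta_0|$. By (2),
$$\mathsf r(s)=(\theta_0-\theta)^\top\phi(s,y_s)+O(|\delta|).$$
Also $\Pi=\mathrm{Id}+O(\tau)$ within a window.

The vectors $\zeta_j$, $\int_{I_j}\psi\phi$, and $\phi(t,y_t)$ for $t\in I_j$ all equal $\phi(j\tau,y_{j\tau})+O(\tau+o_{I_{j-1}}+o_{I_j})$. Averaging over $j$ gives
$$G^0=\Gamma(\theta_0-\theta)+O\big((\tau+\omega)E_{k+1}+|\delta|\big).$$

Next consider $x_l\mathcal D_\delta x^\alpha-\mathcal D_\delta x^\beta$. It is a polynomial in $(x,\delta)$, and it equals $\delta_\beta$ whenever all $\delta_\gamma$ with $|\gamma|<|\beta|$ vanish. The $\mathsf r$ term of (5) enters $H^0_\beta$ through an integral over a window of length $\tau$. Hence
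$$H^0_\beta=\delta_\beta+O\Big(\sum_{i<|\beta|}E_i+\tau\sum_iE_i\Big).$$

On $\mathcal E$, the operator norm of $\mathrm{Id}-\Phi^{-2}\Gamma$ is at most $1-\sigma^2/\Phi^2$. The projections do not increase any $E_i$. One step of (4) therefore gives new errors satisfying
$$E_i^+\le(1-\sigma^2/\Phi^2)E_i+C\sum_{i'<i}E_{i'}+C(\tau+\omega)\sum_{i'}E_{i'}+C\xi .$$
For $0<\lambda\le1/2$, let $E=\sum_i\lambda^iE_i$. Then
$$E^+\le\big(1-\sigma^2/\Phi^2+2C\lambda+C_\lambda(\tau+\omega)\big)E+C\xi .$$
Choose $\lambda$, and then $\tau_0$ and $\omega_0$, so that the factor is at most $1-\sigma^2/(2\Phi^2)$. Iterating proves the lemma. ∎

Decrease $\tau_0$ so that Lemma 8(ii) applies. The error is always at most $2R$. The event $\{\omega>\omega_0\}$ thus contributes at most $Ce^{-cm}\le CT^{-1/2}$ to its $L^q$ norm, and nothing if $M=0$.

### C.2 Uniformity and the disturbance

For each realization, $\hat G-G^0$ and $\hat H-H^0$ are entire functions of $(\theta,\kappa)$. Fix a polydisc that contains the constraint set in its interior. Cauchy's formula bounds $\xi$ by a constant times the average of $|\hat G-G^0|+|\hat H-H^0|$ over the boundary torus. By Minkowski's inequality, it is enough to bound these differences in $L^q$ at each fixed point of the torus. All estimates below are uniform there.

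The $dM$ term in (5) is bounded by $C/\tau$, because every other term in that identity is. It has mean zero given $\mathcal F_t$. Since $\zeta_j$ and $u_t$ are bounded and adapted, $G-G^0$ and $H-H^0$ are averages of $m$ martingale differences bounded by $C/\tau$. Azuma's inequality gives
$$\|G-G^0\|_q+\|H-H^0\|_q\le C\tau^{-1}m^{-1/2}.\tag{9}$$
The left side is zero if $M=0$.

### C.3 Sampling error when $N=1$

Here $\tau$ is bounded below by a constant. By (3) and the equation $\partial_t\Pi(t,s)=A(t)\Pi(t,s)$,
$$\hat w_j(t)=-h\sum_{t<t_i\le b_j}\big(\dot\psi(t_i)z_i+\psi(t_i)a(t_i)+B(t_i)[U_i]\hat w_j(t_i)\big),$$
$$w_j(t)=-\int_t^{b_j}\big(\dot\psi y+\psi a+Aw_j\big)\,ds .$$

Let $\varphi(t)=\mathbb E^y|\hat w_j(t)-w_j(t)|^q$. It is bounded, since $|\hat w_j|\le\prod_{t_i\in I_j}(1+Ch|U_i|)$ and this product has all moments. Subtracting the two equations and applying Fact 2 yields
$$\varphi(t)\le C\int_t^{b_j}\varphi+Ch^{q/2}\int_t^{b_j}(1+\varphi).$$
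By Gronwall's inequality, $\varphi\le Ch^{q/2}$.

Fact 2 also applies to the sums that define $Z_j$ and $\hat H$. Together with Hölder's inequality, it shows that the $j$-th summands of $\hat G-G$ and $\hat H-H$ have conditional $L^q$ norm at most $C\sqrt h$. They are conditionally centered by the proof of Lemma 3. Those with even $j$ are conditionally independent, as are those with odd $j$. Fact 3 gives
$$\|\hat G-G\|_q+\|\hat H-H\|_q\le C\sqrt{h/m}\le Cn^{-1/2}.$$
Since $n^{-1/2}\le\sqrt{h_0/T}$, combining this with (9) and Lemma 9 proves (a).

### C.4 Sampling error when $N\ge2$

We may assume that $n$ is large, so that $s:=\tau^p$ is comparable to $n^{-1/(N+1)}$.

The outer sums use a color independent of $\hat\Pi$. Also $|\dot\psi|\le C\tau^{-2}$, and $Z_j$ has conditional $L^q$ norm at most $C_{p,h}\tau^{-D}$. Condition on the outer color, and apply Minkowski's inequality and Proposition 5. Each summand of $\hat G$ and $\hat H$ then has conditional $L^q$ norm at most
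$$C_{p,h}\,\tau^{-D-3}s^{-(N-1)(1-1/q)} .$$

Apply Fact 3 to even and odd $j$, using this bound for both $2$ and $q$. The deviations of $\hat G$ and $\hat H$ from their conditional means have $L^q$ norm at most
$$C_{p,h}\,\tau^{-D-3}\Big((ms^{N-1})^{-1/2}+(ms^{N-1})^{-(1-1/q)}\Big)\le C_{p,h}\,\tau^{-D-3}s .$$
The last step uses $ms^{N-1}\ge nh\,s^{N-1}\ge c_{p,h}s^{-2}$.

By Fact 1, the conditional means are $G$ and $H$ with $\Pi$ replaced by $\mathbb E^y\hat\Pi$ in the definition of $w_j$. By Proposition 5, this replacement costs at most $C_p\tau^{-3}s$ in $L^q$. Adding (9), we obtain
$$\|\xi\|_q\le C_{p,h}\,s^{1-(D+3)/p}\le C_{p,h}\,n^{-1/(N+1)+\varepsilon}.$$
Lemma 9 now proves (b). ∎

## Appendix D. Proof of Theorem 7

We construct two finite-state plants whose generators are similar matrices. The change of basis alters the drift, but it is visible only to clusters of $N$ samples. In this appendix, constants without subscripts depend only on $D$ and $k$.

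### D.1 The sensor

Let $v_l=K_0(l-k/2)$ for $0\le l\le k$. Let $\mathcal L_l$ be the Lagrange polynomials of these nodes, and let $W$ be uniform on the nodes. Define
$$P_l(x)=\mathbb E\,\mathcal L_l(x+W).$$
These polynomials have degree at most $k$ and sum to one. They depend on $x$ only through $x/K_0$, and $P_l(0)=1/(k+1)$. Fix $K_0$ so large that $P_l\ge1/(2k+2)$ on $[-1,1]$.

In state $x$, the sensor reports $v_l$ with probability $P_l(x)$. For every polynomial $g$ of degree at most $k$, interpolation gives $\sum_lP_l(x)g(v_l)=\mathbb Eg(x+W)$. The noise is therefore bounded and has the same first $k$ moments as $W$. Assumptions 3 and 4 hold.

### D.2 Two plants

Fix a finite set $\mathcal S\subset[-1,1]$ that is symmetric about zero and contains $\pm1$. Choose it large enough to contain a set $\mathcal X\subset(-1,1)$ of $2D-1$ *fast* states and at least $D+1$ other, *slow* states. Put
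$$b(x)=\tfrac12x^{D-2}(1-x^2),\qquad f(x)=-x+b(x).$$
Then $|x|+|b(x)|\le1$ on $[-1,1]$.

Let $\lambda\ge1$. Set $\lambda_x=\lambda$ on $\mathcal X$ and $\lambda_x=1$ elsewhere. The generator $Q$ has two kinds of jumps from $x$:

1. At rate $1$, jump to a uniform point of $\mathcal S$.
2. At rate $\lambda_x$, jump to $\pm1$ with mean $x+b(x)/\lambda_x$.

Its drift is $Q\,\mathrm{id}=f$. For any function $g$, the restriction of $Qg+(\lambda+1)g$ to $\mathcal X$ is a linear combination of $1$, $x$ and $b$. Viewing signed measures as row vectors, we conclude:
$$\text{if }\rho\text{ is supported on }\mathcal X\text{ and annihilates }1,x,b,\text{ then }\rho e^{tQ}=e^{-(\lambda+1)t}\rho.\tag{10}$$

For $x\in\mathcal S$, let $\nu_x$ be the signed measure on $\mathcal X$ such that, for polynomials $g$,
$$\nu_x(g)=0\quad(\deg g\le D-1),\qquad \nu_x(gb)=g(x)b(x)\quad(\deg g\le D-2).\tag{11}$$
These conditions prescribe $\nu_x$ on a basis of the polynomials of degree at most $2D-2$. So $\nu_x$ exists, is unique, and does not depend on $\lambda$. Moreover $\nu_{\pm1}=0$.

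Let $\nu$ be the matrix with rows $\nu_x$. For a small constant $\eta_0$, define
$$\eta=\eta_0/\lambda,\qquad \Lambda=\mathrm{Id}+\eta\nu,\qquad \tilde Q=\Lambda Q\Lambda^{-1}.$$
The entries of $\tilde Q-Q=\eta(\nu Q-Q\nu)\Lambda^{-1}$ are $O(\eta_0)$. All off-diagonal entries of $Q$ are at least $1/|\mathcal S|$, so we can fix $\eta_0$ such that those of $\tilde Q$ are at least $1/(2|\mathcal S|)$.

By (11), $\Lambda$ fixes affine functions and $\Lambda b=(1+\eta)b$. Hence $\tilde Q1=0$, so $\tilde Q$ is a generator, and its drift is
$$\tilde Q\,\mathrm{id}=\Lambda f=f+\eta b .$$

Start from $y_0=1$ and run $Q$, or $\tilde Q$, between integer times. At each positive integer $j$, jump to $\pm1$ with probabilities $(1\pm y_{j-})/2$. This extra jump has conditional mean zero. Both processes therefore satisfy (1) and Assumption 2, for a fixed $R$. Their parameters are at distance at least $c/\lambda$.

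In both plants, a slow state is entered at rate at least $c$ from every other state and is left at rate at most $C$. Its expected occupation time in each unit interval, given the past, is thus bounded below uniformly in $\lambda$. By Azuma's inequality, every slow state is occupied for a fixed positive fraction of $[0,T]$, except with probability $Ce^{-cT}$. The vectors $\phi(x)$ at the slow states span $\mathbb R^{D+1}$. Hence, for a fixed $\sigma>0$ and all large $T$, both plants have $\mathbb P(\mathcal E)\ge7/8$.

### D.3 The observation laws are close

Reveal $y$ at the integer times, which can only help the estimator. Consider one unit interval. Condition on its initial state $x_0=\pm1$ and its sample times $0<t_1<\dots<t_J<1$.

Fix the $J$ reported symbols and the final state $x_1=\pm1$. Let $P_{(i)}$ denote both the sensor polynomial of the $i$-th symbol and the diagonal matrix of its values. Under $Q$, this outcome has probability
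$$L=\delta_{x_0}e^{t_1Q}P_{(1)}e^{(t_2-t_1)Q}P_{(2)}\cdots P_{(J)}e^{(1-t_J)Q}\chi,\qquad \chi(x)=\frac{1+x_1x}2 .$$
Define $\tilde L$ in the same way from $\tilde Q$.

With probability $(1-e^{-1})/|\mathcal S|$, there is a jump of the first kind and the last one lands on $x_1$. The $Q$ chain then stays there. Therefore
$$L\ge c\,(2k+2)^{-J}.\tag{12}$$

Since $\delta_{x_0}\Lambda=\delta_{x_0}$, we may insert $\Lambda$ at the left of the product for $L$. Move it to the right using
$$\Lambda e^{tQ}=e^{t\tilde Q}\Lambda,\qquad \Lambda P=P\Lambda+\eta(\nu P-P\nu),\qquad \Lambda\chi=\chi .$$
This gives
$$L-\tilde L=\eta\sum_{i=1}^J\pi_i\,\big(\nu P_{(i)}-P_{(i)}\nu\big)\,e^{(t_{i+1}-t_i)Q}P_{(i+1)}\cdots P_{(J)}e^{(1-t_J)Q}\chi .\tag{13}$$
Here $\pi_i=\delta_{x_0}e^{t_1\tilde Q}P_{(1)}\cdots e^{(t_i-t_{i-1})\tilde Q}$ is a subprobability vector. For $i=J$, the factor after the commutator is just $e^{(1-t_J)Q}\chi$.

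Row $x$ of the commutator is the signed measure
$$\rho(g)=\nu_x\big((P_{(i)}-P_{(i)}(x))\,g\big),$$
which has total variation at most $C$. For $0\le r\le\min\{N-2,\,J-i\}$, consider the polynomial
$$\big(P_{(i)}-P_{(i)}(x)\big)P_{(i+1)}\cdots P_{(i+r)} .$$
It vanishes at $x$, and its degree is at most $(N-1)k\le D-2$. By (11), the row $\rho P_{(i+1)}\cdots P_{(i+r)}$ annihilates the affine functions and $b$. So (10) applies to it.

If $i+N-1>J$, we can apply (10) all the way to the affine function $\chi$, and the $i$-th term of (13) vanishes. Otherwise we can apply it across $N-1$ consecutive gaps, and the remaining factors are contractions in the supremum norm. Thus
$$|L-\tilde L|\le C\eta\sum_{i\le J-N+1}e^{-\lambda(t_{i+N-1}-t_i)}.\tag{14}$$
For $N=1$, this follows directly from (13).

Given $J$, the sample times are ordered independent uniforms. The range of $N$ independent uniforms is at most $s$ with probability at most $Ns^{N-1}$. Summing over all subsets of $N$ samples gives
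$$\mathbb E\Big[\sum_ie^{-2\lambda(t_{i+N-1}-t_i)}\ \Big|\ J\Big]\le CJ^N\lambda^{-(N-1)} .$$

There are $2(k+1)^J$ outcomes, and $J$ is Poisson with mean $1/h$. The Kullback–Leibler divergence is bounded by the chi-square divergence. By (12), (14) and Cauchy–Schwarz, the divergence for one interval is therefore at most
$$\mathbb E\sum_{\text{outcomes}}\frac{(\tilde L-L)^2}{L}\le C\eta^2\lambda^{-(N-1)}\,\mathbb E\big[C^JJ^{N+1}\big]\le C_h\lambda^{-(N+1)} .$$

### D.4 Conclusion

By the chain rule, the divergence for the whole record is at most $C_hT\lambda^{-(N+1)}$. Take $\lambda=(8C_hT)^{1/(N+1)}$. By Pinsker's inequality, the two observation laws are within $1/4$ in total variation.

For any estimator, consider the event that its error is at least half the distance between the two parameters. Its probabilities under the two plants sum to at least $3/4$. After intersecting with $\mathcal E$, they sum to at least $1/2$. Hence
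$$\mathcal R_1(n)\ge c/\lambda\ge c_hn^{-1/(N+1)}.\qquad\blacksquare$$

## Appendix E. Proof of Proposition 4

We exhibit two plants whose samples have the same law. Both start at $1$ and take values in $\{\pm1\}$ at the grid times.

The first has parameter $(-1,\tfrac12)$. Between samples it follows $\dot y=-y+y^2/2$, which leaves $[-1,1]$ invariant. At each grid time it jumps to $\pm1$ without changing its mean. A Taylor expansion of the flow at $x=\pm1$ gives
$$\mathbb E[y_h\mid y_0=x]=a_1x+a_0,\qquad a_1=1-h+\tfrac34h^2+O(h^3),\qquad a_0=\tfrac12h+O(h^2).$$

The second is the Markov chain on $\{\pm1\}$ that leaves $x$ at rate $-(\theta_1+\theta_2x)/2$. Its drift is $\theta_1x+\theta_2x^2$, and
$$\mathbb E[y_h\mid y_0=x]=e^{\theta_1h}x+\theta_2\frac{e^{\theta_1h}-1}{\theta_1}.$$
Choose
$$\theta_1=\frac{\log a_1}h=-1+\frac h4+O(h^2),\qquad \theta_2=\frac{a_0\theta_1}{a_1-1}=\frac12+O(h).$$
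For small $h$, the rates are positive and the two parameters differ by at least $h/5$.

A law on $\{\pm1\}$ is determined by its mean, so the two sampled Markov chains have the same law. Under one of the two plants, any estimator therefore errs by at least $h/10$ with probability at least $1/2$.

By the ergodic theorem, in both plants
$$\Gamma\to\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}+O(h).$$
Thus $\mathbb P(\mathcal E)\to1$ for $\sigma=1/2$, and $\liminf_n\mathcal R_1(n)\ge h/20$. ∎
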